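# AdaProx without Descent: A Short Proof of the KKT Guarantee for Pessimistic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

The Adaptive Proximal (AdaProx) method of Guan, Sow, Lin and Liang solves a single-level reformulation of pessimistic bilevel optimization. Their main theorem states that, if the subproblems have bounded dual variables, then $K=\mathcal O(1/\epsilon)$ iterations at relaxation level $\beta=\mathcal O(\epsilon^2)$ give an $\epsilon$-KKT point in expectation. We prove this theorem in a few lines from the optimality conditions of a single subproblem. The reformulation contains two opposite constraints, and adding them bounds the proximal step directly. No descent inequality, telescoping sum or averaging is needed. The conclusion is also stronger: it holds for every iterate and every $K$, and $\beta=\mathcal O(\epsilon)$ suffices. The proof further shows that the dual bound is restrictive, since it can hold uniformly in $\epsilon$ from a fixed initial point only if that point is already a KKT point.

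## 1. Introduction

In bilevel optimization, an outer decision is evaluated at a solution of an inner problem. When the inner problem has several solutions, **pessimistic bilevel optimization (PBO)** uses the least favorable one:

$$\text{(PBO problem)}\qquad \min_{x\in\mathcal X}\ \max_{y\in\mathcal S(x)} f(x,y),\qquad \mathcal S(x):=\arg\min_{y\in\mathbb R^m} g(x,y). \tag{1}$$

Guan et al. [1] relax eq. (1) to a nonconvex constrained problem, which AdaProx treats through a sequence of strongly convex subproblems. Their main result [1, Theorem 3] is an $\epsilon$-KKT guarantee for a randomly selected iterate.

Their proof, the only one we know of, follows the usual analysis of proximal methods with nonconvex constraints [2, 3]. Once the subproblems are known to be well posed, it has four steps. (a) Quadratic growth of the Lagrangian bounds the exact proximal step by an objective gap. (b) The accuracy of the solver converts this gap into a decrease of $f$. (c) Telescoping shows that the step is short on average. (d) The optimality conditions of the subproblem turn a short step into small KKT residuals.

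This paper replaces steps (a)–(c) with one observation: if $a\le s$ and $-a\le s$, then $s\ge0$.

### 1.1. Main Contributions

**A short proof.** Theorem 1 contains [1, Theorem 3] and strengthens it to a deterministic bound at every iteration. Its proof (Appendix B) never compares two objective values. The well-posedness of the subproblems, which the original argument also needs, is proved in Appendix A from textbook convex duality. No lemma of [1] is assumed.

**Scope of the guarantee.** Corollary 1 shows what the dual bound requires of the initial point. We also examine the explicit constants in the appendix restatement [1, Theorem 6]. They omit a dependence on the regularization parameter and fail as printed, so we give a counterexample and corrected constants. The proof of Theorem 1 uses neither supplement.

### 1.2. Related Works

**Pessimistic Bilevel Optimization:** The reformulation, algorithm and convergence criterion below are those of [1]. That paper points out the opposite constraints as an obstacle to Slater's condition, but does not use them to bound the step. Cao et al. [6] analyze different, single-loop algorithms for PBO and remark that the dual bound of [1] is hard to verify. Smoothness of the regularized inner value function is known [7], and our verification is the classical argument of Danskin [9].

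**Proximal Methods with Nonconvex Constraints:** The proximal framework and step (d), which we keep, come from Ma et al. [2] and Boob et al. [3]. Raising the constraint level to preserve strict feasibility appears in [5]. The closest idea to ours is a remark of Jia and Grimmer [4, Section 1]. They note that a feasible proximal step bounds each original constraint by the tolerance minus the proximal term, so that long steps end at feasible points. We apply this inequality to a constraint and its negative, which excludes long steps altogether.

## 2. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm. Vector inequalities, and sums of a vector and a scalar, are read entrywise.

**Assumption 1.** The function $g(x,\cdot)$ is convex for each $x\in\mathcal X$. On $\mathcal X\times\mathbb R^m$, the functions $f$ and $g$ are twice continuously differentiable, their gradients are Lipschitz with constants $L_f$ and $L_g$, and their Hessians are Lipschitz.

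This is part of [1, Assumption 1]. We do not need the remaining conditions there, namely concavity of $f(x,\cdot)$ and a curvature bound on $g$.

### 2.1. Single-level Reformulation

Fix $\alpha,\xi>0$ and let $g_\alpha^*(x):=\min_{y\in\mathbb R^m}\{g(x,y)+\frac\alpha2\|y\|^2\}$. Write $z=(x,y,w)$ and $f(z)=f(x,y)$. The problem solved in [1] is

$$\min_{z\in\mathcal Z} f(z)\quad\text{s.t.}\quad h(z):=\begin{pmatrix} g(x,y)-g_\alpha^*(x)-\xi\\ -\nabla_yf(x,y)+w\nabla_yg(x,y)\\ \nabla_yf(x,y)-w\nabla_yg(x,y)\\ w\,(g(x,y)-g_\alpha^*(x)-\xi)\\ -w\,(g(x,y)-g_\alpha^*(x)-\xi)\end{pmatrix}\le0. \tag{2}$$

As in the analysis of [1], the set $\mathcal Z=\mathcal X\times\mathcal Y\times\mathcal W$ is compact and convex. We denote the entries of $h$ by $h_1,\dots,h_q$. The last two satisfy $h_q=-h_{q-1}$.

## 3. Adaptive Proximal Method

Let $b_k:=k\beta/K$. Given the iterate $\tilde z_k$, the subproblem $\mathrm P_k$ is

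$$\min_{z\in\mathcal Z}\ f_k(z):=f(z)+\tfrac\sigma2\|z-\tilde z_k\|^2\quad\text{s.t.}\quad c_k(z):=h(z)+\tfrac\sigma2\|z-\tilde z_k\|^2-b_k\le0. \tag{3}$$

We denote its solution by $z_k^*$.

---

**Algorithm 1** AdaProx [1]

1. **Input:** $K\ge1$, $\beta>0$, $\sigma>0$ and $\tilde z_1\in\mathcal Z$.
2. For $k=1,\dots,K$, use any solver to find $\tilde z_{k+1}\in\mathcal Z$ with
$$f_k(\tilde z_{k+1})\le f_k(z_k^*)+\tfrac{\beta}{2K},\qquad c_k(\tilde z_{k+1})\le\tfrac{\beta}{2K}. \tag{4}$$
3. **Output:** $\tilde z_{\hat k}$, where $\hat k$ is uniform on $\{1,\dots,K\}$.

---

## 4. Theoretical Results

### 4.1. Optimality Conditions of Subproblems

Let $\mathcal N(z;\mathcal Z)$ be the normal cone of $\mathcal Z$ at $z$. We first record the standard facts that make the algorithm and its dual variables well defined.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) There is $L_c>0$ such that every $\nabla h_i$ is $L_c$-Lipschitz on $\mathcal Z$.*

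*(ii) Let $\sigma\ge2\max\{L_f,L_c\}$ and $c_1(\tilde z_1)<0$. Then, for every $k$, we have $c_k(\tilde z_k)<0$, and $\mathrm P_k$ has a unique solution $z_k^*$ and an optimal dual variable. Every optimal dual variable $\lambda_k^*\ge 0$ satisfies*

$$(\lambda_k^*)_i\,(c_k(z_k^*))_i=0\ \ \text{for all } i,\qquad \nabla\mathcal L_k(z_k^*)\in-\mathcal N(z_k^*;\mathcal Z), \tag{5}$$

*where $\mathcal L_k:=f_k+\langle\lambda_k^*,c_k\rangle$.*

The proof is in Appendix A.

### 4.2. Analysis of AdaProx

Define the stationarity residual

$$R(z,\lambda):=\operatorname{dist}\Big(\nabla f(z)+\sum_i\lambda_i\nabla h_i(z),\ -\mathcal N(z;\mathcal Z)\Big).$$

**Definition 1** ([1, Definition 2]). A point $\hat z\in\mathcal Z$ is an $\epsilon$-KKT point of eq. (2) if some $z\in\mathcal Z$ and $\lambda\in\mathbb R^q_+$ satisfy

$$\|z-\hat z\|^2\le\epsilon,\qquad h(z)\le\epsilon,\qquad \sum_i|\lambda_ih_i(z)|\le\epsilon,\qquad R(z,\lambda)^2\le\epsilon.$$

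A random $\hat z$ is an $\epsilon$-KKT point in expectation if these bounds hold in expectation for some random pair $(z,\lambda)$.

**Assumption 2** ([1, Assumption 3]). There is a constant $B\ge0$ with $\|\lambda_k^*\|_1\le B$ for $k=1,\dots,K$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\sigma\ge2\max\{L_f,L_c\}$, and $c_1(\tilde z_1)<0$. Then, for every $k\le K$,*

$$\begin{aligned}\|z_k^*-\tilde z_k\|^2&\le\frac{2b_k}\sigma, & h(z_k^*)&\le b_k,\\ \sum_i|(\lambda_k^*)_ih_i(z_k^*)|&\le Bb_k, & R(z_k^*,\lambda_k^*)^2&\le2\sigma(1+B)^2b_k.\end{aligned} \tag{6}$$

*Hence $\tilde z_k$ is a $Cb_k$-KKT point of eq. (2), where $C:=2\max\{\sigma^{-1},\sigma(1+B)^2\}$. In particular, if $\beta\le\epsilon/C$, the output of AdaProx is an $\epsilon$-KKT point for every $K\ge1$ and every value of $\hat k$.*

The proof is in Appendix B.

To recover [1, Theorem 3], take $\sigma=2\max\{L_f,L_c\}$, any $K=\mathcal O(1/\epsilon)$, and $\beta=\min\{\epsilon,\epsilon^2\}/C$. The initial condition there, $c_1(\tilde z_1)\le-\frac\beta{2K}$, implies ours, and bounds valid for every $\hat k$ hold in expectation. For $\epsilon\le1$, this choice even gives an $\epsilon^2$-KKT point, so the unsquared residual $R$ is at most $\epsilon$. Any other choice $\beta=\mathcal O(\epsilon^2)$ satisfies $\beta\le\epsilon/C$ for all small $\epsilon$.

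### 4.3. Scope of the Guarantee

Theorem 1 also applies at $k=1$, before the algorithm has moved. This has the following consequence, proved in Appendix C.

**Corollary 1.** *Fix the problem, $\sigma$ and $\tilde z_1$. Suppose the hypotheses of Theorem 1 hold with one constant $B$ along a sequence of parameters with $\beta/K\to0$. Then $\tilde z_1$ is an exact KKT point of eq. (2).*

Thus the strength of Assumption 2 explains why no descent argument is needed. The corollary applies equally to [1, Theorem 3], whose hypotheses imply ours.

The appendix of [1] restates the main theorem with $\beta=\min\{\frac\epsilon{4B},2\Delta_f\}$ and $K\ge8(B+1)\Delta_f/\epsilon$, where $\Delta_f:=\max_{\mathcal Z}f-\min_{\mathcal Z}f$. For these parameters, Theorem 1 already makes every iterate an $\mathcal O(\epsilon)$-KKT point. Accuracy exactly $\epsilon$ can fail, as Section 5 shows. The cause is that eq. (74) of [1] uses a bound on squared distances for unsquared distances, which cancels $\sigma$. One repair is to take $\beta\le\epsilon/C$. The other is to keep the larger $\beta$ and change $K$, as follows.

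**Proposition 2.** *Under the hypotheses of Theorem 1, let*

$$\beta\le\min\Big\{\frac{\epsilon}{\max\{1,B\}},\,2\Delta_f\Big\},\qquad K\ge\frac{8\Delta_f}{\epsilon}\max\{\sigma^{-1},\sigma(1+B)\}.$$

*Then $\tilde z_{\hat k}$ is an $\epsilon$-KKT point in expectation.*

We include this variant for completeness. Its proof, in Appendix D, is a condensed form of the descent argument of [1–3].

## 5. Illustrative Example

Let $f(x,y)=x$ and $g(x,y)=\frac M2y^2$ with $M=2^{13}$. Take $\alpha=\xi=1$, $\mathcal X=\mathcal W=[0,1]$, $\mathcal Y=[-1,1]$ and $\tilde z_1=(1,0,0)$. Assumptions 1 and 2 of [1] hold, and $\Delta_f=1$. Since $g_\alpha^*=0$, the map $h$ does not depend on $x$, and $h(x,0,0)\le0$. In particular, $c_1(\tilde z_1)\le-\beta/K$. The entry $h_1$ has curvature $M$, so $\sigma\ge2L_c\ge2^{14}$.

**The bounds are sharp.** Let $K=1$, $\beta<\frac1{2\sigma}$ and $r:=\sqrt{2\beta/\sigma}<1/\sigma$. The point $(1-r,0,0)$ is feasible for $\mathrm P_1$ and minimizes $f_1$ over the ball of radius $r$ about $\tilde z_1$. This ball contains $z_1^*$ by eq. (6), so $z_1^*=(1-r,0,0)$. The $x$-coordinate of the inclusion in eq. (5) then gives

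$$1+\|\lambda_1^*\|_1=\frac1{\sigma r}=\frac1{\sqrt{2\sigma\beta}}.$$

The $x$-coordinate of $\nabla f+\sum_i\lambda_i\nabla h_i$ is always $1$, so

$$R(z,\lambda)\ge1\quad\text{for all }\lambda\text{ and all }z\in\mathcal Z\text{ with }x>0. \tag{7}$$

Thus, with $B=\|\lambda_1^*\|_1$, the first and last bounds in eq. (6) are equalities. The multiplier diverges as $\beta\to0$, in agreement with Corollary 1.

**The dependence on $\sigma$ is necessary.** Let $\epsilon=1/16$ and $B=1$. Then [1, Theorem 6] prescribes $\beta=1/64$ and allows $K=256$. Solve all subproblems exactly. Since $\frac1{2\sigma}\le2^{-15}<b_k$, induction shows that the unconstrained minimizer $(1-k/\sigma,0,0)$ of $f_k$ is strictly feasible for $\mathrm P_k$. Hence $\lambda_k^*=0$, Assumption 2 holds, and every iterate has $x$-coordinate at least $63/64$.

Now take any $z\in\mathcal Z$ and $\lambda\ge0$. If $x>0$, eq. (7) applies. If $x=0$, then $\|z-\tilde z_k\|^2>\frac12$. In both cases,

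$$\|z-\tilde z_k\|^2+R(z,\lambda)^2>\tfrac12>2\epsilon.$$

The output is therefore not an $\epsilon$-KKT point, even in expectation.

## 6. Conclusion and Future Work

The opposite constraints in eq. (2) confine each exact proximal step to a ball of radius $\sqrt{2\beta/\sigma}$. With bounded dual variables, this gives the main theorem of [1] at every iterate. The argument applies whenever the constraints in eq. (3) contain an opposite pair. In view of Corollary 1, a natural next question is which rates AdaProx attains from a nonstationary initial point when no dual bound is assumed.

# Appendix

## A. Proof of Proposition 1

**(i)** For $x,x'\in\mathcal X$, let $y=y(x)$ and $y'=y(x')$ be the unique minimizers defining $g_\alpha^*(x)$ and $g_\alpha^*(x')$. Strong convexity and the two first-order conditions give

$$\alpha\|y-y'\|\le\|\nabla_yg(x,y')+\alpha y'\|=\|\nabla_yg(x,y')-\nabla_yg(x',y')\|\le L_g\|x-x'\|.$$

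By minimality,

$$g(x',y')-g(x,y')\le g_\alpha^*(x')-g_\alpha^*(x)\le g(x',y)-g(x,y).$$

Both outer expressions equal $\langle\nabla_xg(x,y),x'-x\rangle+\mathcal O(\|x'-x\|^2)$. Thus $g_\alpha^*$ has the Lipschitz gradient $\nabla_xg(x,y(x))$.

On the compact convex set $\mathcal Z$, functions with Lipschitz gradient are closed under linear combinations and products. Indeed, all factors in $\nabla(ab)=a\nabla b+b\nabla a$ are bounded and Lipschitz. Each $h_i$ is built by these operations from constants, $w$, $g$, $g_\alpha^*$ and first partial derivatives of $f$ and $g$. All of these have Lipschitz gradients, which proves (i).

**(ii)** By the choice of $\sigma$, the function $f_k$ and all entries of $c_k$ are $\frac\sigma2$-strongly convex. The point $\tilde z_1$ is strictly feasible for $\mathrm P_1$, and eq. (4) gives

$$c_{k+1}(\tilde z_{k+1})=h(\tilde z_{k+1})-b_{k+1}\le c_k(\tilde z_{k+1})-\tfrac\beta K<0.$$

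Each $\mathrm P_k$ is therefore strictly feasible and has a unique solution.

We use Slater's theorem [8, Section 5.3]: if a convex function is minimized over a convex set under finitely many convex inequalities, the optimal value is finite, and some point of the set satisfies all inequalities strictly, then the Lagrange dual attains its maximum and there is no duality gap. Hence an optimal dual variable exists, and any such variable satisfies

$$f_k(z_k^*)=\min_{\mathcal Z}\mathcal L_k\le f_k(z_k^*)+\langle\lambda_k^*,c_k(z_k^*)\rangle\le f_k(z_k^*).$$

Equality holds throughout. So every term of the inner product, being nonpositive, is zero, and $z_k^*$ minimizes $\mathcal L_k$ over $\mathcal Z$. This gives eq. (5). $\square$

## B. Proof of Theorem 1

Fix $k$ and write $z=z_k^*$, $\lambda=\lambda_k^*$ and

$$s:=b_k-\tfrac\sigma2\|z-\tilde z_k\|^2\le b_k.$$

Feasibility for $\mathrm P_k$ says that $h(z)\le s$, which gives the second bound in eq. (6). Two entries of $h(z)$ are negatives of each other, so $s\ge0$. This is the first bound.

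By eq. (5), $\lambda_ih_i(z)=\lambda_is$ for every $i$. Hence $\sum_i|\lambda_ih_i(z)|=\|\lambda\|_1s\le Bb_k$, the third bound. The inclusion in eq. (5) reads

$$\nabla f(z)+\sum_i\lambda_i\nabla h_i(z)+\sigma(1+\|\lambda\|_1)(z-\tilde z_k)\in-\mathcal N(z;\mathcal Z). \tag{8}$$

Hence $R(z,\lambda)^2\le\sigma^2(1+B)^2\|z-\tilde z_k\|^2\le2\sigma(1+B)^2b_k$, the fourth bound.

The maximum of two positive numbers is at least their geometric mean, so $C\ge2(1+B)$. All four bounds are therefore at most $Cb_k\le C\beta$. $\square$

## C. Proof of Corollary 1

Since $b_1=\beta/K\to0$, eq. (6) gives $z_1^*\to\tilde z_1$. Along a subsequence, the bounded multipliers $\lambda_1^*$ converge to some $\lambda\ge0$. The normal cone map of a closed convex set has closed graph. Passing to the limit in eqs. (6) and (8) thus gives $h(\tilde z_1)\le0$, $\lambda_ih_i(\tilde z_1)=0$ for all $i$, and $R(\tilde z_1,\lambda)=0$. $\square$

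## D. Proof of Proposition 2

Feasibility and complementarity follow from eq. (6), because $\max\{1,B\}\beta\le\epsilon$.

For the other two conditions, let $D_k:=(1+\|\lambda_k^*\|_1)\|z_k^*-\tilde z_k\|^2$. The function $\mathcal L_k$ is $\frac\sigma2(1+\|\lambda_k^*\|_1)$-strongly convex, and its minimum over $\mathcal Z$ is $f_k(z_k^*)$, attained at $z_k^*$. Using $c_k(\tilde z_k)<0$, eq. (4) and $f_k\ge f$, we get

$$\tfrac\sigma4D_k\le\mathcal L_k(\tilde z_k)-f_k(z_k^*)\le f(\tilde z_k)-f(\tilde z_{k+1})+\tfrac\beta{2K}.$$

Summing over $k$ and using $\beta\le2\Delta_f$ gives $\mathbb E D_{\hat k}\le8\Delta_f/(\sigma K)$. Finally, $\|z_k^*-\tilde z_k\|^2\le D_k$, and eq. (8) gives $R(z_k^*,\lambda_k^*)^2\le\sigma^2(1+B)D_k$. By the choice of $K$, both quantities have expectation at most $\epsilon$ at $k=\hat k$. $\square$
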